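\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sk}{\mathbb{S}_k}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Vhat}{\widehat{\mathbb{V}}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ucbvi}{\texttt{UCBVI}}
\newcommand{\tA}{\textup{\texttt{(A)}}}
\newcommand{\tB}{\textup{\texttt{(B)}}}
\newcommand{\tC}{\textup{\texttt{(C)}}}
\allowdisplaybreaks

\title{A Burn-In Analysis of UCBVI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known regret bounds for \ucbvi{} contain a term quadratic in the number of states. The \texttt{MVP} algorithm avoids this burn-in by refreshing its model only when a visit count doubles. We show that doubling is unnecessary. Once one term is deleted from its Bernstein-Freedman bonus, \ucbvi{} is minimax optimal up to logarithmic factors for every number of episodes in stage-dependent MDPs. Its regret scales with the part of the MDP it actually visits, and it satisfies a gap-dependent bound with additive term $\widetilde{\mathcal O}(H^2SA)$. In stage-independent MDPs, its lower-order term is $\widetilde{\mathcal O}(HS(A+H))$. Conversely, keeping the deleted term forces regret of order $H^2S^2A$. This determines, up to logarithmic factors, the worst-case regret of both published versions of \ucbvi{} in the burn-in regime.
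\end{abstract}

\section{Introduction}

We study \emph{finite-horizon tabular RL} with $S$ states, $A$ actions, horizon $H$, and $K$ episodes, and we write $T=KH$. The minimax lower bound is $\Omega(\sqrt{HSAT})$ when the transitions are stage-independent, and $\Omega(\sqrt{H^2SAT})$ when they are stage-dependent \citep{domingues}. In the first case, \ucbvi{} \citep{azar} attains the bound up to logarithms and an additive term $H^2S^2A$, which requires $T\gtrsim H^3S^3A$. \citet{azar} asked whether their approach can be optimal for small $T$. In the second case, \citet{zhang24} removed the burn-in with a version of \texttt{MVP}. Their proof counts the possible histories of visit counts and relies on the \emph{doubling trick} to keep that number small. \citet{drago} sharpened the constants of \ucbvi{} and found that it clearly outperforms \texttt{MVP} in experiments. One thus seems forced to choose between the algorithm that works well and the algorithm that has no burn-in.

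In this work, we show that no such choice is needed. The term $H^2S^2A$ has two sources, and they turn out to be of different natures.
\begin{itemize}
\item The first is the dependence between the estimated transitions and the estimated values. We prove that its cost is only linear in $S$. The reason is already in the pseudocode of \ucbvi{}: its value estimates never increase, and a monotone sequence of functions cannot overfit much.
\item The second is a correction term in the Bernstein-Freedman bonus. We prove that its cost is real. In particular, the improvement of $H^2S^2A$ to $HS^2A$ that \citet[Section~6]{azar} expected from a finer analysis is impossible for their bonus.
\end{itemize}
Our main result (Theorem~\ref{thm:b}) concerns \ucbvi{} with the correction term deleted and nothing else changed. In stage-dependent MDPs, its regret is $\widetilde{\mathcal O}(H\sqrt{d_KK})$ for every $K$, where $d_K\le SAH$ is the number of distinct state-action-stage triples visited during the run.

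\section{Setting}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $t_-=\max\{-t,0\}$. The indicator of an event is $\mathbb I\{\cdot\}$, and $pf$ is the mean of a function $f$ under a distribution $p$. The letter $C$ denotes a universal constant that may change from line to line.

\paragraph{Markov Decision Processes.}
An MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a horizon $H\ge2$, and known deterministic rewards $R_h(x,a)\in[0,1]$. Playing $a$ in state $x$ at stage $h$ leads to a state drawn from an unknown distribution $P_z$, where $z=z(x,a,h)$ is called a \emph{row}. We treat two models together:
\[
z(x,a,h)=(x,a)\quad\text{(stage-independent)},\qquad z(x,a,h)=(x,a,h)\quad\text{(stage-dependent)}.
\]
The first is the model of \citet{azar} and \citet{drago}, and the second is that of \citet{zhang24}. The variance of $f$ under $P_z$ is $\Var_z(f)$. The value of a policy is $V^\pi_h$, and the optimal values are $V_h^*$ and $Q^*_h$. We set
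\[
\Delta_h(x,a)=V^*_h(x)-Q^*_h(x,a),\qquad \sigma_h^2(x,a)=\Var_{z(x,a,h)}(V^*_{h+1}),
\]
and we let $\Delta_{\min}$ be the smallest positive gap.

\paragraph{Interaction with the Environment.}
Episode $k$ starts in a state $x_{k,1}$, which may depend arbitrarily on the past. The agent then follows a deterministic policy $\pi_k:\mathcal S\times[H]\to\mathcal A$. Its regret is
\[
\Reg(K)=\sum_{k=1}^K r_k,\qquad r_k=V_1^*(x_{k,1})-V_1^{\pi_k}(x_{k,1}).
\]
Let $d_K$ be the number of distinct rows visited in the $K$ episodes. Let $m_K\ge H$ be the number of pairs $(x,h)$ for which some row $z(x,a,h)$ has been visited. For $\delta\in(0,1)$, define
\[
L=\ln(5HSAT/\delta)\ge\ln20,\qquad \Lambda=H(d_K+m_K)L^5 .
\]
In the stage-independent model, $\Lambda\le HS(A+H)L^5$. In the stage-dependent model, $\Lambda\le2Hd_KL^5$. In both, $\Lambda\le 2H^2d_KL^5$.

\section{\ucbvi}

Algorithm~\ref{alg} recalls \ucbvi{}. Here $N_k(z)$ counts the visits to row $z$ before episode $k$, and $N'_{k,h}(y)$ counts the earlier episodes that were in state $y$ at stage $h$. The empirical distribution of the first $n$ transitions from $z$ is $\Ph_z^n$, and the variance under it is $\Vhat_z^n$.

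\begin{algorithm}[ht]
\caption{\ucbvi.}\label{alg}
Initialize $Q_{0,h}(x,a)=H-h+1$ for all $(x,a,h)$\;
\For{$k\in[K]$}{
Set $Q_{k,H}=R_H$ and $V_{k,H}(x)=\max_aR_H(x,a)$\;
\For{$h=H-1,\dots,1$}{
\For{$(x,a)\in\mathcal S\times\mathcal A$, with $z=z(x,a,h)$ and $n=N_k(z)$}{
If $n=0$: $Q_{k,h}(x,a)=Q_{k-1,h}(x,a)$\;
If $n\ge1$: $Q_{k,h}(x,a)=\min\{Q_{k-1,h}(x,a),\,R_h(x,a)+\Ph_z^nV_{k,h+1}+b_{k,h}(x,a)\}$\;\label{line:min}
}
Set $V_{k,h}(x)=\max_aQ_{k,h}(x,a)$ for all $x$\;
}
Play a policy $\pi_k$ that is greedy for $Q_k$, and update all counts\;
}
\end{algorithm}

We take the bonuses exactly as stated by \citet{drago}. \texttt{UCBVI-CH} uses $b_{k,h}=2HL/\sqrt n$, and \texttt{UCBVI-BF} uses
\[
b_{k,h}=\underbrace{\sqrt{\frac{4L\,\Vhat_z^n(V_{k,h+1})}{n}}}_{\tA}
+\underbrace{\frac{7HL}{3\max\{n-1,1\}}}_{\tB}
+\underbrace{\sqrt{\frac{4\,\Ph_z^n b'_{k,h+1}}{n}}}_{\tC},
\]
where $b'_{k,h}(y)=\min\{84^2H^3S^2AL^2/\max\{1,N'_{k,h}(y)\},\,H^2\}$. In their formulation, the bonus is zero at stage $H$ and otherwise exceeds $H$ when $n=0$, so Algorithm~\ref{alg} is the same algorithm. We call \texttt{UCBVI-B} the version with $b_{k,h}=\tA+\tB$.

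\section{A Burn-In Analysis of \ucbvi}

In this section, we state the upper bounds for the three bonuses and explain the idea behind them.

\subsection{Chernoff-Hoeffding}

\begin{theorem}[Regret for \texttt{UCBVI-CH}]\label{thm:ch}
In either model, with probability at least $1-\delta$,
\[
\Reg(K)\le10\,HL\sqrt{d_KT}+C\Lambda .
\]
In the stage-independent model, this gives $\Reg(K)=\widetilde{\mathcal O}(H\sqrt{SAT})$ for every $T$.
\end{theorem}

For the same algorithm, Theorem~1 of \citet{drago} gives $10eHL\sqrt{SAT}+\frac83eH^2S^2AL^2$, which reaches this rate only for $T\gtrsim H^2S^3A$. That condition is therefore an artifact of the analysis.

\subsection{Bernstein-Freedman}

\begin{theorem}[Regret for \texttt{UCBVI-BF}]\label{thm:bf}
In the stage-independent model, with probability at least $1-\delta$,
\[
\Reg(K)\le CL^5\min\big\{T,\ H\sqrt{SAT},\ \sqrt{HSAT}+H^2S^2A\big\}.
\]
\end{theorem}

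The middle term is new with respect to Theorem~2 of \citet{drago}. Section~\ref{sec:lower} shows that all three regimes occur.

\subsection{Bernstein-Freedman without the Correction Term}

\begin{theorem}[Regret for \texttt{UCBVI-B}]\label{thm:b}
In either model, with probability at least $1-\delta$,
\[
\Reg(K)\le7HL\sqrt{d_KK}+C\Lambda .
\]
In particular:
\begin{itemize}
\item in the stage-dependent model, $\Reg(K)\le CH\sqrt{d_KKL^5}\le C\sqrt{H^2SATL^5}$ for every $K\geq 1$;
\item in the stage-independent model, $\Reg(K)\le7L\sqrt{HSAT}+CHS(A+H)L^5$.
\end{itemize}
\end{theorem}

The stage-dependent bound recovers the rate of \citet[Theorem~1]{zhang24}, including the power of the logarithm, for an algorithm that uses every sample in every episode. It also replaces $SAH$ by the observed quantity $d_K$, so that the size of the state space enters only through $L$. The state-free bounds of \citet{chen24} depend instead on the set of reachable states. Without doubling, the best additive terms we know in this model are $H^4SA$ \citep{menard} and terms quadratic in $S$. For instance, \citet{zamir} remove all logarithms from the leading term of the expected regret, with an additive $H^3S^2A\ln^2K$.

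In the stage-independent model, the best additive term we know is $HS^2A$ \citep{zhang21,lee}. Up to logarithms, ours is smaller by a factor $\min\{S,SA/H\}$. It makes \texttt{UCBVI-B} optimal up to logarithms for every $T$ if $A\ge H$, and for $T\ge H^3S/A$ otherwise.

\begin{theorem}[Gap-dependent regret for \texttt{UCBVI-B}]\label{thm:gap}
In the stage-dependent model, with probability at least $1-\delta$,
\[
\Reg(K)\le400L\sum_{(x,a,h)}\min\left\{\frac{\sigma_h^2(x,a)}{\Delta_h(x,a)},\frac{H^2}{\Delta_{\min}}\right\}+CHd_KL^5,
\]
where the sum is over the visited triples with $\sigma_h(x,a)>0$, and the first ratio is $+\infty$ for a zero gap.
\end{theorem}

The additive term is at most $CH^2SAL^5$. It is of order $H^4SA\max\{S,H\}$ in \citet{simchowitz} and in the analysis of \texttt{MVP} by \citet{chen25}. Model-free bounds, such as that of \citet{xu}, are linear in $S$ but have higher powers of $H$ in the leading term.

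\paragraph{Idea of the proofs.}
The difficulty is to control $(\Ph_z^n-P_z)D_k$, where $D_k=V_k-V^*$ depends on the data. Uniform concentration over all functions costs $S$ for each row. For a single unknown function, the rows are independent and can share this cost, an idea we take from \citet{zhang24}. Without doubling, however, there are $K$ different functions.

By line~\ref{line:min}, the sequence $D_k$ is nonincreasing. We write $D_k$ as $D_K$ plus its \emph{future} decrements over dyadic time intervals, and we cut each decrement into slices of dyadic height $u$. A value can drop by $u$ at most $H/u$ times, so the slices are sparse on average. They are thus cheap to describe, however adaptively they were produced (Lemma~\ref{lem:mono}).

The variance of each slice is controlled by the Bellman residuals of the future estimates along the current trajectory (Lemma~\ref{lem:energy}). Future estimates use more data, so these residuals are bounded by the current confidence widths (Lemma~\ref{lem:dec}). This last step is the reason for expanding into the future rather than the past.

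Appendices~\ref{app:not} and~\ref{app:ev} contain the notation and the high probability events, Appendix~\ref{app:lem} the lemmas, and Appendices~\ref{app:ch}--\ref{app:low} the proofs of the theorems.

\section{Lower Bounds}\label{sec:lower}

In this section, we show that Theorems~\ref{thm:ch} and~\ref{thm:bf} describe the true behavior of the two published algorithms.

\begin{theorem}[Lower bounds for \texttt{UCBVI-CH} and \texttt{UCBVI-BF}]\label{thm:low}
There is a universal constant $C_0$ with the following property. Let $A\ge2$, $S\ge C_0L^3$, $H\ge2\log_2S$, and $K\ge C_0(S+H)AL^4$. For each of the two algorithms, there is a deterministic stage-independent MDP with a fixed initial state on which, however ties are broken,
\begin{align*}
\Reg(K)&\ge\tfrac1{32}\min\{T,\ HL\sqrt{SAT}\}&&\text{for \texttt{UCBVI-CH}},\\
\Reg(K)&\ge\tfrac1{32}\min\{T,\ H\sqrt{SAT},\ H^2S^2AL\}&&\text{for \texttt{UCBVI-BF}}.
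\end{align*}
\end{theorem}

Together with the general lower bound $\Omega(\sqrt{HSAT})$, this matches both upper bounds up to logarithms. At $T=H^2S^3A$, \texttt{UCBVI-BF} is worse than the minimax rate by a factor $\sqrt H$, and it does not reach that rate before $T\approx H^3S^3A$. The proof applies equally to the original constants of \citet{azar}.

\section{Conclusions}

Table~\ref{tab} collects the results. Up to the term $H^2S$, the burn-in of \ucbvi{} is caused by term \tC{} alone, and per-episode updates are compatible with optimality at every sample size. Two limitations remain. We do not know whether the term $H^2S$ is necessary for \texttt{UCBVI-B} in the stage-independent model when $A<H$. Moreover, we did not optimize $C$ or the power $L^5$, so our lower-order terms are not numerically informative on very small MDPs.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
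\toprule
Bonus&Model&Regret&Tight?\\\midrule
\texttt{CH}&stage-independent&$H\sqrt{SAT}$&yes (Theorem~\ref{thm:low})\\
\texttt{BF}&stage-independent&$\min\{H\sqrt{SAT},\sqrt{HSAT}+H^2S^2A\}$&yes (Theorem~\ref{thm:low})\\
\texttt{B}&stage-independent&$\sqrt{HSAT}+H^2S$&if $A\ge H$ or $T\ge H^3S/A$\\
\texttt{B}&stage-dependent&$\sqrt{H^2SAT}$&yes (minimax rate)\\\bottomrule
\end{tabular}
\caption{Worst-case regret of \ucbvi{}, up to logarithmic factors and truncation at $T$.}\label{tab}
\end{table}

\appendix

\section{Notation}\label{app:not}

\paragraph{Samples.}
For each row $z$, we draw $y_{z,1},\dots,y_{z,T}\sim P_z$ in advance, all independently, and the $n$-th visit to $z$ leads to $y_{z,n}$. This does not change the law of the interaction, and it defines $\Ph^n_z$ for all $n\in[T]$.

We write $D_{k,h}=V_{k,h}-V^*_h$. The sequence $D_1\ge\dots\ge D_K$ is nonincreasing, $D_1$ is deterministic, and $D_{k,H}=0$. The functions $D_1$ and $D_K$ differ on at most $m_K$ pairs $(x,h)$.

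\paragraph{Fictitious trajectories.}
The expectation $\E_k$ and the probability $\mathbb P_k$ refer to a fresh trajectory $(x_h,a_h)_{h\in[H]}$ of $\pi_k$ from $x_{k,1}$ in the true MDP. \emph{The entire actual run, including the episodes after $k$, is held fixed.} Along the trajectory, we write $z_h=z(x_h,a_h,h)$ and $n_h=N_k(z_h)$. We omit the argument $(x_h,a_h)$ from $\Delta_h$, $\sigma_h$, and $b_{k,h}$.

Let $\tau$ be the first stage $h$ such that $z_h$ occurs more than $n_h$ times among $z_1,\dots,z_h$, with $\tau=H$ if there is none. Thus $n_h\ge1$ for $h<\tau$. Let $\tau_0$ be the minimum of $\tau$ and the first stage with $\Delta_h>0$. Both are stopping times, and they appear only in the analysis. We define
\[
\Sk[f_h]=\E_k\sum_{h=\tau_0}^{\tau-1}f_h,\qquad p_k=\mathbb P_k(\tau<H),\qquad q_k=\mathbb P_k(\tau_0<\tau).
\]
We have $r_k=\E_k\sum_{h=1}^H\Delta_h$, and $\pi_k$ is optimal at stage $H$. Hence
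\begin{equation}\label{eq:r}
\Delta_{\min}q_k\le\Sk[\Delta_h]\le r_k\le\Sk[\Delta_h]+Hp_k .
\end{equation}

\paragraph{Drifts.}
For $W:\mathcal S\times[H]\to\mathbb R$, let $\partial_hW=W_h(x_h)-P_{z_h}W_{h+1}$. Optional stopping gives
\begin{equation}\label{eq:tel}
\Sk[\partial_hW]=\E_k\big[W_{\tau_0}(x_{\tau_0})-W_\tau(x_\tau)\big].
\end{equation}
We use the seminorm
\[
\|W\|_k=\Sk\big[|\partial_hW|\big]+\E_k|W_\tau(x_\tau)|,
\]
which is the mean variation from the theory of quasimartingales \citep{rao}.

\section{High Probability Events}\label{app:ev}

We use three standard facts. By Ville's inequality, a nonnegative supermartingale started at $1$ ever reaches $e^t$ with probability at most $e^{-t}$. Next, consider the average of $n$ i.i.d.\ variables with variance $v$ and values in an interval of length $B$. Each one-sided deviation exceeds $B\sqrt{t/(2n)}$ with probability at most $e^{-t}$ (Hoeffding). The same holds for the threshold $\sqrt{2vt/n}+2Bt/(3n)$ (Bernstein).

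The event $\mathcal E$ is the intersection of the following four events. The first two range over all $(x,a,h)$ with $h<H$ and all $n\in[T]$, with $z=z(x,a,h)$ and $\sigma=\sigma_h(x,a)$.

\paragraph{Event $\mathcal E_1$.} For every $w\in\{iH/2:i\in[T]\}$,
\[
\sum_{t=1}^n\ln\left(1+\frac{P_zV^*_{h+1}-V^*_{h+1}(y_{z,t})}{H+w}\right)\le L .
\]
The exponential of the left side is a positive martingale in $n$, as in \citet{betting}. So $\mathcal E_1$ fails with probability at most $SAHTe^{-L}=\delta/5$.

\paragraph{Event $\mathcal E_2$.} The following hold:
\begin{align}
|(\Ph^n_z-P_z)V^*_{h+1}|&\le\min\Big\{H\sqrt{L/n},\ 2\sigma\sqrt{L/n}+2HL/n\Big\},\label{eq:omega}\\
\Ph_z^n(V^*_{h+1}-P_zV^*_{h+1})^2&\le2\sigma^2+3H^2L/n,\label{eq:var}\\
\Ph_z^n(y)&\le2P_z(y)+3L/n\qquad\text{for all }y\in\mathcal S.\label{eq:entry}
\end{align}
By Hoeffding's and Bernstein's inequalities with $t=2L$, $\mathcal E_2$ fails with probability at most $(5+S)SAHTe^{-2L}\le\delta/10$. Along a trajectory, $\omega_h$ denotes the right side of \eqref{eq:omega} at $n=n_h$. It bounds the left side for all $n\ge n_h$.

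\paragraph{Event $\mathcal E_3$.} Let $Y_k\in[0,1]$ be a function of the trajectory that is determined before episode $k$ is played, and let $Y_k^\circ$ be its value on the actual trajectory. Since $\E_ke^{-Y_k}\le\exp(-(1-1/e)\E_kY_k)$, with probability at least $1-e^{-2L}$,
\begin{equation}\label{eq:real}
\sum_k\E_kY_k\le1.59\Big(\sum_kY^\circ_k+2L\Big).
\end{equation}
Event $\mathcal E_3$ requires \eqref{eq:real} for the following choices of $Y_k$, the first of them for each row $z$:
\begin{gather*}
\sum_{h<\tau}\frac{\mathbb I\{z_h=z\}}{n_h},\qquad\mathbb I\{\tau<H\},\qquad\frac1H\sum_{h<\tau}\frac1{\sqrt{n_h}},\\
\frac1{H^3}\sum_{h<H}b'_{k,h+1}(x_{h+1}),\qquad\frac1{3H^2\sqrt L}\sum_{h<\tau}\Big(5\sigma_h\sqrt{L/n_h}-\kappa_h\Big)_+ .
\end{gather*}
Here $\kappa_h=\Delta_h/4+\sigma_h^2\Delta_{\min}/(5H^2)$. (If no gap is positive, the regret is zero and there is nothing to prove.) The failure probability is at most $(SAH+4)e^{-2L}\le\delta/10$.

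\paragraph{Event $\mathcal E_4$.} The conclusion of Lemma~\ref{lem:mono} holds with $\epsilon=10^{-3}$, both for $W_1=D_1$ and for $W_1=D_1^2/H$. This fails with probability at most $2\delta/5$.

\medskip
Altogether, $\mathcal E$ holds with probability at least $1-\delta$.

\section{Technical Lemmas}\label{app:lem}

\begin{lemma}[Variance is controlled by drift]\label{lem:energy}
Let $\phi:[0,\infty)\to[0,u]$ be nondecreasing and $1$-Lipschitz, and let $W\ge0$. Then
\[
\Sk\big[\Var_{z_h}(\phi(W_{h+1}))\big]\le2u\|W\|_k .
\]
\end{lemma}

\begin{proof}
Let $\Phi(t)=\int_0^t\phi$. Since $\phi$ is nondecreasing and $1$-Lipschitz,
\[
\Phi(t)-\Phi(s)-\phi(s)(t-s)\ge\tfrac12(\phi(t)-\phi(s))^2 .
\]
Take $s=P_{z_h}W_{h+1}$ and $t=W_{h+1}(y)$, and average over $y\sim P_{z_h}$. As $\Phi$ is $u$-Lipschitz,
\[
\tfrac12\Var_{z_h}(\phi(W_{h+1}))\le P_{z_h}\Phi(W_{h+1})-\Phi(P_{z_h}W_{h+1})\le-\partial_h\Phi(W)+u|\partial_hW| .
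\]
Apply $\Sk$. By \eqref{eq:tel} and $0\le\Phi(t)\le ut$, the first term contributes at most $u\,\E_kW_\tau(x_\tau)$.
\end{proof}

\begin{lemma}[Concentration for monotone sequences]\label{lem:mono}
Fix $\epsilon\in(0,1]$ and a deterministic $W_1:\mathcal S\times[H]\to[0,H]$. With probability at least $1-\delta/5$, the following holds simultaneously for all $m\ge H$ and all sequences $W_1\ge W_2\ge\dots\ge W_K\ge0$ in which $W_K$ differs from $W_1$ on at most $m$ pairs. There are numbers $Z_z\ge HL$ such that
\begin{equation}\label{eq:budget}
\sum_{z\in\mathcal Z}Z_z\le CH(|\mathcal Z|+m)L^4/\epsilon\qquad\text{for every set $\mathcal Z$ of rows,}
\end{equation}
and, for all $1\le k\le j\le K$,
\begin{equation}\label{eq:mono}
\Sk\Big[\max_{n_h\le n\le T}|(\Ph^n_{z_h}-P_{z_h})W_{j,h+1}|\Big]\le\epsilon\max_{i\ge k}\|W_i\|_k+\Sk\big[Z_{z_h}/n_h\big].
\end{equation}
\end{lemma}

\begin{proof}
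Let $J=\lceil\log_2T\rceil+1\le2L$ and $\theta=\epsilon/(4J^2)$. For $u\in\mathcal U=\{H2^{-i}:i\in[J]\}$, define the slice $\phi_u(t)=\min\{(t-u)_+,u\}$. For $t\in[0,H]$,
\begin{equation}\label{eq:slices}
0\le t-\sum_{u\in\mathcal U}\phi_u(t)\le\frac HT,\qquad\sum_{u\in\mathcal U}u\,\mathbb I\{t>u\}\le2t,\qquad\sum_{u\in\mathcal U}u\le H .
\end{equation}

\emph{Step 1: a union bound shared by all rows.}
For $f:\mathcal S\to[0,1]$, let
\[
\xi_z(f)=\max_{n\in[T]}\ n\theta\Big(|(\Ph^n_z-P_z)f|-\theta\,\Var_z(f)\Big)_+ .
\]
A centered variable $X$ with $|X|\le1$ satisfies $\E e^{\theta X}\le\exp(\theta^2\E X^2)$. For fixed $f$, Ville's inequality thus gives $\mathbb P(\xi_z(f)\ge t)\le2e^{-t}$. Since $2e^{1-L}\le1/(SAH)$,
\[
\E\exp\Big(\tfrac12(\xi_z(f)-L+1)_+\Big)\le1+\int_0^\infty\frac{e^{t/2}}2\cdot\frac{e^{-t}}{SAH}\,dt=1+\frac1{SAH}.
\]
There are at most $SAH$ rows, and their samples are independent. Therefore
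\begin{equation}\label{eq:joint}
\mathbb P\Big(\sum_z(\xi_z(f)-L+1)_+\ge t\Big)\le e^{1-t/2}.
\end{equation}

Call \emph{base functions} the zero function and the functions $\phi_u(W_{1,h})/u$. There are at most $JH+1\le e^L$ of them. Changing a base function on at most $s\ge1$ states, to values in $\{0,1/T,\dots,1\}$, produces at most $(2ST)^s\le e^{sL}$ functions. Apply \eqref{eq:joint} to each with $t=8sL$. The total failure probability is at most $e^L\sum_{s\ge1}e^{1-3sL}\le\delta/5$.

Rounding some values of $f$ down to this grid changes $(\Ph_z^n-P_z)f$ and $\Var_z(f)$ by at most $1/T$ each. It therefore changes $\xi_z(f)$ by at most $\theta+\theta^2\le1$. Outside the failure event, every $f$ that differs from a base function on at most $s\ge1$ states then satisfies
\begin{equation}\label{eq:sparse}
\sum_z(\xi_z(f)-L)_+\le8sL .
\end{equation}
Also, $\xi_z(0)=0$. The rest of the proof is deterministic.

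\emph{Step 2: expansion into future decrements.}
Consider the intervals $[a,b)\subseteq[1,K)$ with $a=K-2^\ell i$ and $b=K-2^\ell(i-1)$, for integers $\ell\ge0$ and $i\ge1$. There are at most $J-1$ levels $\ell$. Call \emph{atoms} the corresponding decrements $g=W_a-W_b$, together with $g=W_K$. All atoms take values in $[0,H]$.

The binary expansion of $K-j$ writes $W_j$ as the sum of a set $\mathcal G_j$ of at most $J$ atoms, all involving only indices at least $j$. For $j\ge k$ and $g\in\mathcal G_j$, the triangle inequality gives
\begin{equation}\label{eq:atom}
\|g\|_k\le2\max_{i\ge k}\|W_i\|_k .
\end{equation}

\emph{Step 3: the numbers $Z_z$.}
Let $f_{g,h,u}=\phi_u(g_h)/u$, and define
\[
Z_z=HJ+\frac1\theta\sum_{u\in\mathcal U}u\Big[JL+\sum_{g}\sum_{h}\big(\xi_z(f_{g,h,u})-L\big)_+\Big],
\]
where $g$ ranges over all atoms. Clearly $Z_z\ge HL$.

If $g$ is a decrement, $f_{g,h,u}$ vanishes outside $\{y:g_h(y)>u\}$. By \eqref{eq:sparse} and \eqref{eq:slices},
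\[
\sum_z\sum_{u,h}u\big(\xi_z(f_{g,h,u})-L\big)_+\le16L\sum_{y,h}g_h(y).
\]
The decrements of one level add up to at most $W_1-W_K$, whose entries sum to at most $Hm$. All decrements together thus contribute at most $16LJHm$.

If $g=W_K$, then $f_{g,h,u}$ differs from a base function on at most $s_h$ states, where $\sum_hs_h\le m$. By \eqref{eq:sparse} with $s=s_h+1$, this atom contributes at most $8LH(m+H)\le16LHm$. Since $JL/\theta\le CL^4/\epsilon$, we obtain \eqref{eq:budget}.

\emph{Step 4: conclusion.}
Let $1\le n'\le n\le T$. By the definition of $\xi_z$,
\[
|(\Ph^n_z-P_z)\phi_u(g_{h+1})|\le\frac\theta u\Var_z(\phi_u(g_{h+1}))+\frac{u\,\xi_z(f_{g,h+1,u})}{\theta n'} .
\]
Sum over $g\in\mathcal G_j$ and $u\in\mathcal U$. The remainders in \eqref{eq:slices} add at most $JH/T\le JH/n'$, so
\[
|(\Ph^n_z-P_z)W_{j,h+1}|\le\sum_{g\in\mathcal G_j}\sum_{u\in\mathcal U}\frac\theta u\Var_z(\phi_u(g_{h+1}))+\frac{Z_z}{n'} .
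\]
Take $z=z_h$ and $n'=n_h$, and apply $\Sk$. By Lemma~\ref{lem:energy} and \eqref{eq:atom}, the double sum contributes at most $4\theta J^2\max_{i\ge k}\|W_i\|_k$. This proves \eqref{eq:mono}.
\end{proof}

On $\mathcal E$, once optimism is established, Lemma~\ref{lem:mono} applies to the sequences $(D_j)_j$ and $(D_j^2/H)_j$ with $m=m_K$. From now on, $Z_z$ is the sum of the two resulting numbers, and
\[
\zeta_k=\Sk[Z_{z_h}/n_h],\qquad\eta_k=\zeta_k+Hp_k,\qquad\rho_k=\max_{j\ge k}\|D_j\|_k,\qquad G_k=\Sk[b_{k,h}+\omega_h].
\]

The idea that a monotone confidence bound can replace term \tC{} in the proof of optimism is due to \citet{zhang21}. The next lemma carries it out without enlarging \tA{} or \tB{}.

\begin{lemma}[Optimism]\label{lem:opt}
On $\mathcal E$, each of the three algorithms satisfies $Q_{k,h}\ge Q^*_h$ for all $k$ and $h$.
\end{lemma}

\begin{proof}
We use induction on $k$ and backward induction on $h$. It suffices to show that $V^*_{h+1}\le V\le H$ implies $t:=P_zV^*_{h+1}-\Ph_z^nV\le b_{k,h}$, where $V=V_{k,h+1}$. For \texttt{UCBVI-CH}, this follows from \eqref{eq:omega}.

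For the other two algorithms, assume $t>0$, and let $v=\Vhat_z^n(V)$. Take $w$ as in $\mathcal E_1$ and set $\lambda=1/(H+w)$. Let $Y=\lambda(\Ph_z^nV-V)/(1+\lambda t)$, so that $Y\ge-\lambda H$ and $\Ph_z^nY=0$. By $\mathcal E_1$ and $V\ge V^*_{h+1}$,
\[
\frac Ln\ge\Ph^n_z\ln\big(1+\lambda(P_zV^*_{h+1}-V)\big)=\ln(1+\lambda t)+\Ph_z^n\ln(1+Y)\ge\frac{\lambda t}{1+\lambda H/2}-\frac{\lambda v}{2w}.
\]
The last step uses $\ln(1+s)\ge s/(1+s/2)$ for $s\ge0$, the bound $\ln(1+Y)\ge Y-Y^2/(2(1-\lambda H))$, and $1-\lambda H=\lambda w$. Rearranging,
\[
t\le\frac{3v}{4w}+\frac{(w+3H/2)L}{n}.
\]
Choose $w$ as the smallest positive multiple of $H/2$ that is at least $\sqrt{3vn/(4L)}$. It is at most $TH/2$, because $v\le H^2/4$. We get $t\le\sqrt{3vL/n}+2HL/n\le\tA+\tB$.
\end{proof}

\begin{lemma}[Summation of visit counts]\label{lem:count}
On $\mathcal E$,
\[
\sum_k\Sk[1/n_h]\le6d_KL,\qquad\sum_k\Sk[1/\sqrt{n_h}]\le3.84\sqrt{d_KT}+4HL,\qquad\sum_k\eta_k\le C\Lambda .
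\]
\end{lemma}

\begin{proof}
We follow the counting argument of \citet{jaksch}. Fix a row $z$, write $N_k=N_k(z)$, and let $v_k\le N_k$ be its number of visits before $\tau$ in the actual episode $k$. When $N_k\ge1$,
\[
\frac{v_k}{N_k}\le\log_2\frac{N_{k+1}}{N_k},\qquad\frac{v_k}{\sqrt{N_k}}\le(1+\sqrt2)\big(\sqrt{N_{k+1}}-\sqrt{N_k}\big).
\]
If $\tau<H$ and $z_\tau=z$, then $N_{k+1}+1\ge2(N_k+1)$. Hence, deterministically,
\begin{equation}\label{eq:pigeon}
\sum_{k:N_k\ge1}\frac{v_k}{N_k}\le1.45L,\qquad\#\{k:\tau<H,\ z_\tau=z\}\le\log_2(T+1)\le1.45L .
\end{equation}
By \eqref{eq:real}, $\sum_k\Sk[\mathbb I\{z_h=z\}/n_h]\le6L$, and this sum is zero if $z$ is never visited. This proves the first claim and, with \eqref{eq:budget}, gives $\sum_k\zeta_k\le C\Lambda$. Likewise, $\sum_kp_k\le6d_KL$, which proves the third claim. The second follows from \eqref{eq:real} and $\sum_z\sqrt{N_{K+1}(z)}\le\sqrt{d_KT}$.
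\end{proof}

\begin{lemma}[Regret decomposition]\label{lem:dec}
On $\mathcal E$, for each of the three algorithms and every $k$,
\[
\rho_k\le8(G_k+\eta_k),\qquad r_k\le1.008\,G_k+3\eta_k .
\]
\end{lemma}

\begin{proof}
Fix $k$. For $j\ge k$ and $h<\tau$, define along the fictitious trajectory of episode $k$
\[
s_{j,h}=Q_{j,h}(x_h,a_h)-R_h(x_h,a_h)-P_{z_h}V_{j,h+1},\qquad e_{j,h}=\max_{n_h\le n\le T}|(\Ph^n_{z_h}-P_{z_h})D_{j,h+1}| .
\]
By \eqref{eq:mono}, $\Sk[e_{j,h}]\le\chi:=\epsilon\rho_k+\zeta_k$. Moreover, $\partial_hD_j\ge s_{j,h}-\Delta_h$, with equality for $j=k$ because $\pi_k$ is greedy.

\emph{The current estimate.}
Line~\ref{line:min} gives $s_{k,h}\le b_{k,h}+\omega_h+e_{k,h}$. By \eqref{eq:tel} and $D_{k,H}=0$,
\begin{equation}\label{eq:cur}
\E_kD_{k,\tau_0}(x_{\tau_0})+\Sk[\Delta_h]+\Sk[(s_{k,h})_-]=\Sk[(s_{k,h})_+]+\E_kD_{k,\tau}(x_\tau)\le G_k+\chi+Hp_k .
\end{equation}
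The three terms on the left are nonnegative, the first one by Lemma~\ref{lem:opt}.

\emph{The future estimates.}
If $Q_{j,h}(x_h,a_h)=Q_{k,h}(x_h,a_h)$, then $s_{j,h}\ge s_{k,h}$, since $V_j\le V_k$. Otherwise, this entry was last lowered in some episode $i$ with $k<i\le j$, using $n=N_i(z_h)\ge n_h$ samples. As $V_i\ge V_j$ and the bonus is nonnegative,
\[
s_{j,h}\ge(\Ph^n_{z_h}-P_{z_h})V_{j,h+1}\ge-\omega_h-e_{j,h}.
\]
In both cases, $(\partial_hD_j)_-\le\Delta_h+(s_{k,h})_-+\omega_h+e_{j,h}$. Using $|t|=t+2t_-$, \eqref{eq:tel}, $0\le D_j\le D_k$, and \eqref{eq:cur}, we find
\[
\|D_j\|_k=\E_kD_{j,\tau_0}(x_{\tau_0})+2\,\Sk[(\partial_hD_j)_-]\le2(G_k+\chi+Hp_k)+2(G_k+\chi).
\]
Thus $\rho_k\le4G_k+4\epsilon\rho_k+4\eta_k$, which gives the first claim. By \eqref{eq:r} and \eqref{eq:cur},
\[
r_k\le G_k+\chi+2Hp_k\le(1+8\epsilon)G_k+3\eta_k .\qedhere
\]
\end{proof}

\begin{lemma}[Total variance]\label{lem:ltv}
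For every $k$, $\Sk[\sigma_h^2]\le H^2q_k/4+Hr_k$.
\end{lemma}

\begin{proof}
Let $U_h=\sum_{i<h}R_i(x_i,a_i)+V^*_h(x_h)-H/2$, so that $|U_h|\le H/2$. Given the trajectory up to stage $h$, $U_{h+1}$ has mean $U_h-\Delta_h$ and variance $\sigma_h^2$. The conditional mean of $U_{h+1}^2-U_h^2$ is therefore at least $\sigma_h^2-H\Delta_h$. Sum from $\tau_0$ to $\tau-1$, and use $\E_k[U_\tau^2-U_{\tau_0}^2]\le H^2q_k/4$ together with \eqref{eq:r}.
\end{proof}

\begin{lemma}[Regret under Bernstein bonuses]\label{lem:bern}
Let $c_k=0$ for \texttt{UCBVI-B} and $c_k=\Sk[\tC]$ for \texttt{UCBVI-BF}. On $\mathcal E$,
\begin{align}
r_k&\le5\,\Sk\big[\sigma_h\sqrt{L/n_h}\big]+2c_k+C\eta_k,\label{eq:rk}\\
\Reg(K)&\le7HL\sqrt{d_KK}+3\sum_kc_k+C\Lambda .\label{eq:reg}
\end{align}
\end{lemma}

\begin{proof}
We omit the indices $z_h$ and $n_h$ from $P$, $\Ph$, $\Var$, and $\Vhat$. Lemma~\ref{lem:energy} with $\phi(t)=\min\{t,H\}$ gives $\Sk[\Var(D_{j,h+1})]\le2H\|D_j\|_k$. Since
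\[
|\partial_h(D_j^2)|\le2H|\partial_hD_j|+\Var(D_{j,h+1}),
\]
we get $\|D_j^2/H\|_k\le4\|D_j\|_k$. Every $f:\mathcal S\to[0,H]$ satisfies
\[
\Vhat(f)\le\Var(f)+H|(\Ph-P)(f^2/H)|+2H|(\Ph-P)f| .
\]
Take $f=D_{k,h+1}$, and apply \eqref{eq:mono} to both sequences and then Lemma~\ref{lem:dec}:
\begin{equation}\label{eq:vhat}
\Sk[\Vhat(D_{k,h+1})]\le(2+6\epsilon)H\rho_k+3H\zeta_k\le27H(G_k+\eta_k).
\end{equation}
The standard deviation is subadditive. By \eqref{eq:var} and the AM-GM inequality,
\[
\tA\le2\sqrt2\,\sigma_h\sqrt{\frac L{n_h}}+\frac{\Vhat(D_{k,h+1})}{2000H}+\frac{CHL}{n_h}.
\]
Also, $\tB\le5HL/n_h$, and $\Sk[HL/n_h]\le\eta_k$ because $Z_z\ge HL$. With \eqref{eq:omega} and \eqref{eq:vhat},
\[
G_k\le(2+2\sqrt2)\,\Sk\big[\sigma_h\sqrt{L/n_h}\big]+c_k+0.014\,G_k+C\eta_k .
\]
Solving for $G_k$ and using Lemma~\ref{lem:dec} proves \eqref{eq:rk}, as $1.008(2+2\sqrt2)/0.986<5$.

By the Cauchy-Schwarz inequality and Lemmas~\ref{lem:count} and~\ref{lem:ltv},
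\begin{align*}
5\sum_k\Sk\big[\sigma_h\sqrt{L/n_h}\big]&\le5\sqrt{6d_KL^2\big(H^2K/4+H\Reg(K)\big)}\\
&\le6.2\,HL\sqrt{d_KK}+\tfrac1{10}\Reg(K)+375Hd_KL^2 .
\end{align*}
Summing \eqref{eq:rk} over $k$ and rearranging gives \eqref{eq:reg}.
\end{proof}

\section{Proof of Theorem~\ref{thm:ch}}\label{app:ch}

We work on $\mathcal E$. Since $L\ge\ln20$, we have $b_{k,h}+\omega_h\le(2L+\sqrt L)H/\sqrt{n_h}\le2.58HL/\sqrt{n_h}$. Lemmas~\ref{lem:count} and~\ref{lem:dec} give
\[
\Reg(K)\le1.008\cdot2.58\,HL\big(3.84\sqrt{d_KT}+4HL\big)+C\Lambda\le10HL\sqrt{d_KT}+C\Lambda,
\]
where we used $m_K\ge H$. For the last claim, note that $\Reg(K)\le T$ and
\begin{equation}\label{eq:absorb}
\min\{T,\Lambda\}\le\sqrt{T\Lambda}\le H\sqrt{2d_KTL^5}.
\end{equation}
\qed

\section{Proofs of Theorems~\ref{thm:bf}, \ref{thm:b}, and~\ref{thm:gap}}

We work on $\mathcal E$ throughout.

\paragraph{Theorem~\ref{thm:bf}.}
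We bound $\sum_kc_k$ in two ways. First, $\tC\le2H/\sqrt{n_h}$, so Lemma~\ref{lem:count} gives $\sum_kc_k\le8H\sqrt{SAT}+8H^2L$. Together with \eqref{eq:reg}, \eqref{eq:absorb}, and $\Reg(K)\le T$, this proves the first two bounds in the minimum.

Second, \eqref{eq:entry} implies
\[
\tC\le\sqrt{8P_{z_h}b'_{k,h+1}/n_h}+2H\sqrt{3SL}/n_h .
\]
Along the actual trajectories, each of the $SH$ pairs $(y,h)$ contributes a harmonic sum, so
\[
\sum_k\sum_{h<H}b'_{k,h+1}(x_{k,h+1})\le84^2H^3S^2AL^2\cdot SH(2+\ln K).
\]
By \eqref{eq:real}, $\sum_k\Sk[P_{z_h}b'_{k,h+1}]\le CH^4S^3AL^3$. The Cauchy-Schwarz inequality and Lemma~\ref{lem:count} then give $\sum_kc_k\le CH^2S^2AL^2$. Substituting into \eqref{eq:reg} proves the third bound. \qed

\paragraph{Theorem~\ref{thm:b}.}
The main inequality is \eqref{eq:reg} with $c_k=0$. In the stage-dependent model, we use $\Reg(K)\le HK$ and $\min\{HK,\Lambda\}\le H\sqrt{2d_KKL^5}$. In the stage-independent model, we use $d_K\le SA$ and $m_K\le SH$. \qed

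\paragraph{Theorem~\ref{thm:gap}.}
We apply the clipping idea of \citet{simchowitz} to \eqref{eq:rk}. By \eqref{eq:r}, Lemma~\ref{lem:ltv}, and $\Delta_{\min}\le H$,
\[
\Sk[\kappa_h]\le\frac{r_k}4+\frac{\Delta_{\min}q_k}{20}+\frac{r_k}5\le\frac{r_k}2 .
\]
Hence $r_k\le2\,\Sk[(5\sigma_h\sqrt{L/n_h}-\kappa_h)_+]+C\eta_k$.

In the stage-dependent model, each row has a single gap $\Delta$, variance $\sigma^2$, and threshold $\kappa$. Its successive visits occur at distinct counts. A row with $\sigma=0$ contributes nothing to the clipped sum along the actual trajectories. A visited row with $\sigma>0$ contributes at most
\[
\int_0^\infty\Big(5\sigma\sqrt{L/n}-\kappa\Big)_+dn=\frac{25L\sigma^2}{\kappa}\le125L\min\Big\{\frac{\sigma^2}\Delta,\frac{H^2}{\Delta_{\min}}\Big\}.
\]
Apply \eqref{eq:real} to the last variable in $\mathcal E_3$. Since $2\cdot1.59\cdot125<400$ and $H^2L^{3/2}\le\Lambda\le2Hd_KL^5$, the claim follows. \qed

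\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

In a deterministic MDP, term \tA{} vanishes. Consider a row with count $n\ge1$ at a stage $h<H$, and let $N'$ be the count of its successor at stage $h+1$. Both bonuses satisfy
\begin{equation}\label{eq:gamma}
\frac{\gamma(N')}{\sqrt n}\le b_{k,h}\le\frac{\gamma(N')}{\sqrt n}+\frac{5HL}n,
\end{equation}
where $\gamma\equiv2HL$ for \texttt{UCBVI-CH}, and $\gamma(t)=2\min\{84SL\sqrt{H^3A/\max\{1,t\}},\,H\}$ for \texttt{UCBVI-BF}. In both cases, $\gamma$ is nonincreasing and at most $2HL$.

\paragraph{The MDP.}
Take a complete binary tree of depth $\nu=\lfloor\log_2S\rfloor-1$, and leave any remaining states unreachable. Every episode starts at the root. At an inner node, action $1$ moves left and the other actions move right. The leaves are absorbing. One leaf is \emph{good}, and the other $M=2^\nu-1\ge S/5$ leaves are \emph{bad}. Set
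\[
\beta_0=\gamma(K/M)\sqrt{MA/T},\qquad\beta=\min\{\beta_0,1/2\}.
\]
The reward is $1/2-\beta/4$ at the bad leaves and $1/2$ elsewhere. Our assumptions give $\nu+1\le H/2$ and $MA\le K$. Substituting the definition of $\gamma$ shows that $\beta_0\ge MA/K$, and so $\beta\ge MA/(2K)$.

\paragraph{The estimate at the root stays high.}
Over the whole run, some bad leaf is reached in at most $K/M$ episodes, and some action is played there at most $T/(MA)$ times. By \eqref{eq:gamma}, this row always has either count zero or bonus at least $\beta$ at every stage $h<H$.

Follow the path to this leaf and then repeat this action. Add $\beta$ to the rewards of stages $\nu+1,\dots,H-1$. The modified rewards are at most $1$. By induction on $k$ and backward induction on $h$, each $Q_{k,h}$ along the path is at least the sum of the remaining modified rewards. For every $k$, we thus have
\begin{equation}\label{eq:root}
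V_{k,1}(\text{root})\ge\frac H2-\frac{H\beta}4+(H-\nu-1)\beta\ge\frac H2+\frac{H\beta}4 .
\end{equation}

\paragraph{The good leaf cannot be chosen often.}
Suppose that more than $K/2$ episodes end in the good leaf. They all traverse the same states and use at most $(\nu+1)A\le1.45AL$ rows. Discard the first $\lceil K/4\rceil$ of them, and also those with $\tau<H$, which number at most $3AL^2$ by \eqref{eq:pigeon}. For large $C_0$, at least $K/8$ episodes remain. By \eqref{eq:pigeon} again, one of them satisfies $\sum_{h<H}1/n_h\le24AL^2/K$.

In this episode, every successor has $N'\ge K/4\ge K/M$. Moreover, line~\ref{line:min} gives $V_{k,1}(\text{root})\le H/2+\sum_{h<H}b_{k,h}$. Combining this with \eqref{eq:root}, \eqref{eq:gamma}, and the Cauchy-Schwarz inequality,
\[
\frac\beta4\le\frac1H\sum_{h<H}b_{k,h}\le\gamma(K/M)\sqrt{\frac{24AL^2}T}+\frac{120AL^3}K .
\]
The first term on the right is at most $\min\{\beta_0\sqrt{24L^2/M},\ \sqrt{96HAL^4/K}\}$. The second is at most $240L^3\beta/M$. For large $C_0$, each is at most $\beta/10$, which is a contradiction.

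\paragraph{Regret.}
At least $K/2$ episodes end in a bad leaf, and each loses $(H-\nu)\beta/4\ge H\beta/8$. Therefore
\[
\Reg(K)\ge\frac{T\beta}{16}=\frac1{16}\min\Big\{\frac T2,\ \gamma(K/M)\sqrt{MAT}\Big\}.
\]
The last entry equals $2HL\sqrt{MAT}$ for \texttt{UCBVI-CH}, and $2\min\{84H^2SMAL,\,H\sqrt{MAT}\}$ for \texttt{UCBVI-BF}. Using $M\ge S/5$ completes the proof. \qed

\end{document}
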